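# Sharp Programming-Noise Thresholds for Analog and Heterogeneous Mixture-of-Experts Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog in-memory computing (AIMC) lowers the inference cost of Mixture-of-Experts (MoE) models, but it stores their weights imprecisely. For a single-block MoE trained by SGD, Chowdhury et al. (2026a) gave a noise level below which generalization is preserved. In this paper, we determine the critical noise level of that model within a factor $1\pm\delta$, for every choice of digital experts. The resulting tolerances exceed the earlier ones by a factor of order at least $l^2\sqrt d$, where $l$ is the expert capacity and $d$ is the token dimension. We also show that one digital offset, computed without data, makes the tolerance grow as the square root of the expert width. With one further scalar gain per expert, a fully analog model attains the same guarantee as the heterogeneous one. Converse results show that these rates cannot be improved in general.

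## 1 Introduction

MoE models gain capacity by storing many experts and using few of them per token (Shazeer et al., 2017). Moving the stored weights is expensive, which makes AIMC an attractive platform for these models (Büchel et al., 2025). The cost is that each weight is programmed with a random error.

Chowdhury et al. (2026a) proposed keeping the experts with the largest neuron norms digital. They analyzed $k$ experts of width $m$, each selecting $l$ of $n$ tokens, on a task whose rare informative tokens have frequency $\alpha$. With $\lambda=(1-\alpha)/\alpha$, their Theorem 4.2 guarantees zero test error up to the noise magnitudes

$$c_H=\Theta\Big(\frac1{l^2\sqrt{d\log(kmld^2)}}\Big),\qquad c_A=\frac{c_H}{\lambda}$$

for the heterogeneous and the fully analog model, respectively. Both bounds shrink as the model grows, and neither is shown to be necessary. This leaves a basic question:

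> *How much programming noise does a trained MoE actually tolerate, and what limits it?*

Our contributions are as follows.

1. **A sharp threshold.** For every placement of the experts, we identify a deterministic critical magnitude $c^*$. With high probability, every sequence is classified correctly below $(1-\delta)c^*$, and some sequence is misclassified above $(1+\delta)c^*$ (Theorem 4.2).

2. **Larger tolerances, with matching converses.** We prove the rates in Table 1 and show that each is tight for bounded $l$ (Theorem 4.3). We also bound what any other placement or rescaling can achieve (Theorem 4.4).

3. **A training-free correction.** A digital offset raises the tolerance to at least order $\sqrt{m/\log d}$ in the heterogeneous model. Per-expert gains give the same guarantee with no digital expert.

**Table 1.** Tolerable noise magnitude, up to constants. Here $F=\sqrt{km/(\min(n,k)\log d)}\ge\sqrt{m/\log d}$, and $\mu\le1$ is an $\ell_\infty$-to-$\ell_2$ ratio of the trained neurons.

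| Deployment | Chowdhury et al. (2026a) | This paper, no offset | This paper, with offset |
|---|---|---|---|
| Fully analog | $c_H/\lambda$ | $\min(1,F)/(\lambda\mu)$ | $F/(\lambda\mu)$ |
| Heterogeneous | $c_H$ | $\min(1,F)/\mu$ | $F/\mu$ |
| Fully analog, with gains | none | $\min(1,F)/\mu$ | $F/\mu$ |

### 1.1 Related Works

**Analog inference without retraining.** Zhou et al. (2026) improve the robustness of MoE models by replacing experts and calibrating routers. Karfakis and Gupta (2026) center and rotate the operands of analog layers. A recent empirical study reports abrupt accuracy cliffs under read noise (arXiv:2612.13774). To our knowledge, the theorem of Chowdhury et al. (2026a) is the best earlier guarantee for the model considered here.

**Correcting mean shifts.** Bias correction and range equalization are established tools in quantization (Nagel et al., 2019; Finkelstein et al., 2019). Normalization statistics are similarly recalibrated on analog hardware (Joshi et al., 2020; Tsai et al., 2020). Our offset and gains adapt these ideas. What we add is the analysis of the threshold they achieve.

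**Generalization theory of MoE.** Feature learning in MoE was studied by Chen et al. (2022) and Chowdhury et al. (2023). Our setup comes from the quantization analysis of Chowdhury et al. (2026b). The findings that routers specialize, and that frequent tokens produce larger neurons, are due to Chowdhury et al. (2026a,b). We need two-sided versions of these facts, which we prove directly.

## 2 Background

### 2.1 The Mixture-of-Experts Architecture

An input $X$ is a sequence of $n$ unit vectors in $\mathbb R^d$, called tokens. Expert $s\in[k]$ has a router $u_s$, neurons $w_{s,1},\dots,w_{s,m}\in\mathbb R^d$, and a fixed down-projection $a_s\mathbf 1^{m\times d}$ with $a_s=\pm1$.

The expert selects the $l$ tokens with the highest scores $\langle u_s,x\rangle$, where $2\le l<n$ and ties are broken by position. It weights them by the softmax of their scores. Let $G_{s,x}(X)$ be the total weight on the copies of token $x$, so that $\sum_xG_{s,x}(X)=1$. Summing over tokens and averaging the $d$ output coordinates gives

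$$f(X)=\sum_s a_s\sum_xG_{s,x}(X)\sum_r\phi(\langle w_{s,r},x\rangle),\qquad \phi(z)=\max(z,0).\tag{1}$$

### 2.2 Analog In-Memory Computing of the Experts

Let $D\subsetneq[k]$ be the set of digital experts. Put $\rho_{s,r}=\|w_{s,r}\|_\infty$ for $s\notin D$, and $\rho_{s,r}=0$ for $s\in D$. At noise magnitude $c$, the programmed neurons are

$$\hat w_{s,r}=w_{s,r}+c\rho_{s,r}g_{s,r},\qquad g_{s,r}\sim\mathcal N(0,I_d)\ \text{independent}.\tag{2}$$

Routers are exact. This is the perturbation analyzed by Chowdhury et al. (2026a). Theorem 4.5 also treats noisy down-projections and the weight-dependent variances of Le Gallo et al. (2023).

## 3 The Proposed Corrected Computation of MoE

A *deployment* consists of the set $D$, gains $\theta_s\ge0$ and an offset $\beta\in\mathbb R$, all fixed before programming. It computes

$$\hat f(X)=\sum_s\theta_sa_s\sum_xG_{s,x}(X)\sum_r\phi(\langle\hat w_{s,r},x\rangle)-c\beta .$$

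Let $M_s=\max_r\|w_{s,r}\|_2$ and $M_{\min}=\min_sM_s$. In model (1), $M_s$ is proportional to the maximum neuron norm score of Chowdhury et al. (2026a). Their schemes use $\theta_s=1$, $\beta=0$, and the *top-$\Gamma$ placement*, in which $D$ consists of the $\Gamma k$ experts with the largest $M_s$.

> **Corrected Computation of MoE**
>
> **Step 1.** Either use a top-$\Gamma$ placement with unit gains, or take $D=\emptyset$ with the *equalizing gains* $\theta_s=M_{\min}/M_s$.
>
> **Step 2.** Compute $b=(2\pi)^{-1/2}\sum_{s,r}\theta_sa_s\rho_{s,r}$.
>
> **Step 3.** Use the offset $\beta=b$.

**Rationale for the offset.** The ReLU turns centered noise into output with a positive mean. Tokens have unit norm and routing weights sum to one, so the total mean of the rectified noise is the same number $cb$ on every input.

**Rationale for the gains.** Experts for frequent tokens are about $\lambda$ times larger than the others. On a rare input they contribute noise and almost no signal. Shrinking them reduces this noise and leaves enough margin on frequent inputs.

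## 4 Theoretical Support of the Corrected Computation

### 4.1 Key Theoretical Insights

**1. Noise removes at most half of the expected signal.** For $z\ge0$ and any $\sigma\ge0$, the quantity $\mathbb E[\phi(z+\sigma g)-\phi(\sigma g)]$ lies in $[z/2,z]$. Individual neurons therefore need not be accurate.

**2. Errors come from a network made of pure noise.** The noisy output is nearly the sum of this signal and $c$ times a random network. The mean of the random network can be proportional to the width $m$, while its fluctuations scale as $\sqrt m$. The offset cancels the mean.

### 4.2 Analytical Setup

**Sequence sampling model.** Let $\{o_1,o_2\}\cup\mathcal Q$ be an orthonormal set, and let $\mathcal P_r=\{\pm o_1,\pm o_2\}$. Each sequence contains one relevant token $v\in\mathcal P_r$ and $n-1$ independent draws from $\mathcal Q$. Its label $y_v$ is $+1$ for $v=\pm o_1$ and $-1$ for $v=\pm o_2$. The token $v$ has probability $\pi_v$, where $\pi_{o_i}=\alpha/2$, $\pi_{-o_i}=(1-\alpha)/2$ and $0<\alpha<1/4$. We write $\mathcal X_v$ for the set of sequences containing $v$.

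**Assumptions.** Fix a constant $K\ge1$.

* **(A1)** Each $q\in\mathcal Q$ is drawn with probability in $(0,K/d]$.
* **(A2)** The experts are partitioned into sets $S_v$, $v\in\mathcal P_r$, each of size at least $k/K$. An expert $s\in S_v$ has $a_s=y_v$. Initially it selects $v$ with probability at least $1/K$ given $\mathcal X_v$, and selects $-v$ with probability at most $K/d$ given $\mathcal X_{-v}$. The set $R_s=\{r:\langle w^{(0)}_{s,r},v\rangle\ge0\}$ has size at least $m/K$.
* **(A3)** Initially $\|w_{s,r}\|_2\le C_n$. The scores that a router gives to distinct tokens lie in $[-K,K]$ and differ by at least $C_p>0$.

**Training setup.** As in Chowdhury et al. (2026a), SGD uses the gradient of $1-yf(X)$. It runs for $T$ steps on fresh batches of size $B$, with step size $\eta_e$ for neurons and $\eta_r$ for routers. For a large constant $C$, we require

$$\begin{gathered}\eta_e\le C_n,\qquad 0<\eta_r\le\frac{\eta_eC_p}{Cml^2C_n^2},\qquad T=\frac{\tau l}{\alpha\sqrt{m\eta_e\eta_r}},\qquad\tau\ge C\sqrt{\log l},\\ d\ge Cn(l\tau/\alpha)^2,\qquad B\ge Cd\log(kdT).\end{gathered}\tag{3}$$

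The largest $\eta_r$ and smallest $\tau$ give their schedule $T=\Theta(l^2C_n\sqrt{\log l}/(\alpha\eta_e\sqrt{C_p}))$.

Three of our conditions are not stated in that paper: the bound on initial scores, the bound on $\eta_e$, and the lower bound on $d$. (Chowdhury et al. (2026b) assume $d=\Omega(l^8)$ with constant $\alpha$.) Theorem 4.5(i) gives an improvement that uses none of the three.

### 4.3 Theoretical Generalization Guarantees

Put $A_v=\pi_v\eta_eT$ and $A=A_{o_1}$. Thus $A_v=A$ for rare tokens and $A_v=\lambda A$ for frequent ones.

**Lemma 4.1.** *For each $\varepsilon\in(0,1/20]$ there is $C=C(K,\varepsilon)$ such that (3) implies $\omega:=8K\sqrt{n/d}/\alpha\le\varepsilon$. Moreover, with probability at least $1-d^{-3}$, the trained model satisfies the following for all $v$ and $s\in S_v$.*

*(i) $G_{s,v}\ge1-\varepsilon$ on $\mathcal X_v$, and $-v$ is never selected. Every other token's score has moved by at most $1$.*

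*(ii) $w_{s,r}=z_{s,r}v+e_{s,r}$ with $\|e_{s,r}\|_2\le\omega A$. Here $|z_{s,r}-A_v|\le\varepsilon A_v$ for $r\in R_s$, and $z_{s,r}=0$ otherwise.*

*(iii) $|M_s-A_v|\le2\varepsilon A_v$. In particular, experts for frequent tokens have larger $M_s$ than experts for rare tokens.*

We now fix such a trained model. All later probabilities refer to the programming noise. Define the pure-noise network and its scale by

$$N(X)=\sum_s\theta_sa_s\sum_xG_{s,x}(X)\sum_r\rho_{s,r}\phi(\langle g_{s,r},x\rangle),\qquad V^2=\sum_{s,r}\theta_s^2\rho_{s,r}^2 .$$

Note that $\mathbb EN(X)=b$ for every $X$. With $\Phi$ the standard normal distribution function, let

$$\Psi_v=\mathbb E\max_{X\in\mathcal X_v}y_v\big(\beta-N(X)\big),\qquad \mathrm{Sig}_v(c)=\sum_{s\in S_v}\theta_s\sum_{r\in R_s}\int_0^{A_v}\Phi\Big(\frac t{c\rho_{s,r}}\Big)dt,$$

where the integrand is $1$ if $c\rho_{s,r}=0$. The *critical magnitude* is

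$$c^*=\sup\{c\ge0:\ c\,\Psi_v\le\mathrm{Sig}_v(c)\text{ for all }v\in\mathcal P_r\}.$$

Write $\nu=\min(n,k)$. We say that $\hat f$ *generalizes* if $y_v\hat f(X)>0$ for all $v$ and all $X\in\mathcal X_v$.

**Theorem 4.2 (sharp threshold).** *Let $\delta\in(0,1)$ and $\varepsilon\le\delta/(20K^2)$. Take any $D\subsetneq[k]$, any offset $\beta$, and any gains with $M_{\min}/M_s\le\theta_s\le1$. For some $\kappa>0$ depending only on $K$, the following hold.*

*(i) If $0<c\le(1-\delta)c^*$, then $\hat f$ generalizes with probability at least $1-4d^{-\kappa\delta^2(c^*/c)^2}$.*

*(ii) If $c\ge(1+\delta)c^*$, then $\hat f$ fails to generalize with probability at least $1-d^{-\kappa\delta^2}$. If also $|b-\beta|\ge128K^2V\sqrt{\nu\log d}/\delta$, then its test error is at least $\alpha/2$ with that probability.*

*(iii) The critical magnitude satisfies*

$$\frac{\kappa\,kmA}{|b-\beta|+V\sqrt{\nu\log d}}\ \le\ c^*\ \le\ \frac{\kappa^{-1}kmA}{|b-\beta|+V\sqrt{\log d}} .$$

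Theorem 4.2 shows that two quantities limit the tolerance: the uncorrected mean $|b-\beta|$ and the fluctuation scale $V$.

To obtain explicit rates, let $\gamma$ be the fraction of experts for frequent tokens, and set

$$\mu_s=\frac{\big(\frac1m\sum_r\|w_{s,r}\|_\infty^2\big)^{1/2}}{M_s},\qquad F=\sqrt{\frac{km}{\nu\log d}},\qquad L_\Gamma^2=\lambda^2(\gamma-\Gamma)_++1-\max(\gamma,\Gamma).$$

Let $\mu=\max_s\mu_s$ and $\mu_-=\min_s\mu_s$. We always have $\mu\le1$, and Lemma 4.1 gives $\mu\le2\max_i\|o_i\|_\infty+2\omega$. In the remaining statements $\varepsilon=1/(40K^2)$, and constants depend only on $K$.

**Theorem 4.3 (explicit tolerances).** *Let $L=L_\Gamma$ for the top-$\Gamma$ placement with unit gains, where $0\le\Gamma<1$. Let $L=1$ for the fully analog model with equalizing gains.*

*(i) The model generalizes with probability at least $1-d^{-3}$ if*

$$\beta=0\ \text{ and }\ c\le\kappa\frac{\min(1,F)}{\mu L},\qquad\text{or}\qquad\beta=b\ \text{ and }\ c\le\kappa\frac F{\mu L}.$$

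*(ii) Let $l=O(1)$, $K=6$ and $d\ge n^2$, with $k$ and $m$ multiples of $4$. There is an instance of (A1)–(A3) on which $c^*$ is within a constant factor of both bounds in (i), for $\Gamma=0$, for $\Gamma=\gamma$, and for equalizing gains.*

Since $L_0=\Theta(\lambda)$, and $L_\Gamma\le1$ for $\Gamma\ge\gamma$, this gives Table 1. Since $F\ge1/\sqrt{\log d}$, the unmodified schemes always gain a factor $\Omega(l^2\sqrt d)$ over $c_A$ and $c_H$. When $m\ge\log d$, the entire factor $l^2\sqrt{d\log(kmld^2)}$ disappears.

**Theorem 4.4 (limits of other deployments).**

*(i) With unit gains, every set $D$ of size $\Gamma k$ and every offset have $c^*=O(\sqrt\nu F/(\mu_-L_\Gamma))$.*

*(ii) Let $D=\emptyset$, and take any offset and any nonnegative gains, not all zero. If $c\ge\sqrt\nu F/(\kappa\mu_-)$, then $\hat f$ fails to generalize with probability at least $1-d^{-\kappa}$.*

On every instance, each option in Section 3 is therefore optimal in its class up to a factor $O(\sqrt\nu\,\mu/\mu_-)$.

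**Theorem 4.5 (more general noise).** *Let $d\ge4$ and $c\le\sqrt{d/\log(kmd)}$. Call noise on a matrix $c$-bounded if its entries are independent centered Gaussians, each with standard deviation at most $c$ times the largest weight magnitude in its column.*

*(i) Let $f$ be any network of the form (1), with unit gains and no offset. Add independent $c$-bounded noise to both projections of each analog expert. If*

$$cV\big(\sqrt{km}+30\sqrt{\nu\log d}\big)<\min_{v,\,X\in\mathcal X_v}y_vf(X),$$

*then the noisy model generalizes with probability at least $1-d^{-2}$.*

*(ii) Theorem 4.3(i) remains true, with probability $1-d^{-2}$, if the analog down-projections also receive independent $c$-bounded noise.*

Our trained model has margin $\Omega(kmA)$, by (12) below at $c=0$. Part (i) thus extends the uncorrected rates to all $c$-bounded noise, subject to the stated cap on $c$.

Part (i) can also be combined directly with the estimates in the proof of Chowdhury et al. (2026a). In units of $C_n\sqrt{\log l/C_p}$, these give margin $\Omega(kml)$ and weights $O(l^2)$ or $O(\lambda l^2)$. This improves $c_A$ and $c_H$ by a factor $\Omega(l\sqrt d)$ without using Lemma 4.1.

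## 5 Conclusion

We located the programming-noise threshold of a trained single-block MoE and traced it to the mean and the fluctuations of rectified noise. Cancelling the mean makes the tolerance grow with width, and equalizing the experts removes the penalty for rare tokens.

The results are theoretical and assume exact routing. Equalization preserves predictions in this model but changes output values, so its use in deep networks requires further study. Gated activations and noisy routers also remain open.

## Impact Statement

This is a mathematical study of energy-efficient inference. We foresee no societal risk specific to it.

## Appendix A. Preliminaries

We use three standard facts (see Boucheron et al., 2013).

* A $\sigma$-Lipschitz function $Y$ of a standard Gaussian vector is sub-Gaussian with variance factor $\sigma^2$. Each tail of $Y-\mathbb EY$ beyond $t$ has probability at most $e^{-t^2/2\sigma^2}$.
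* The maximum of $p$ centered sub-Gaussian variables with variance factor $\sigma^2$ has mean at most $\sigma\sqrt{2\log p}$. For $p\ge2$ independent standard normals, the mean is $\Omega(\sqrt{\log p})$.
* Two nondecreasing functions of one real random variable have nonnegative covariance.

Throughout, $\kappa$ denotes a positive constant that may change between occurrences.

**Lemma A.1.** *Let $d\ge4$, and let $g_1,\dots,g_k$ be independent standard Gaussian vectors. For each token $x$, let $Z_s(x)$ be a centered $\sigma_s$-Lipschitz function of $g_s$. Put $\sigma^2=\sum_s\sigma_s^2$ and $Z=\max_X|\sum_{s,x}G_{s,x}(X)Z_s(x)|$. Then $\mathbb EZ\le2\sigma\sqrt{\nu\log d}$, and $Z\le5\sigma\sqrt{\nu\log d}$ with probability at least $1-d^{-4}$.*

*Proof.* For fixed $X$ the sum is $\sigma$-Lipschitz, by $\sum_xG_{s,x}=1$ and Cauchy–Schwarz. There are at most $(d+2)^n$ sequences, so $\mathbb EZ\le\sigma\sqrt{2n\log(2d+4)}$.

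Also $Z\le\sum_s\max_x|Z_s(x)|$, which gives $\mathbb EZ\le\sigma\sqrt{2k\log(2d+4)}$. Now use $2d+4\le d^2$. The tail bound holds because $Z$ is $\sigma$-Lipschitz. ∎

**Lemma A.2.** *Let $g_{i,q}$ be independent standard normals, where $q$ takes $p\ge2$ values. Let $t_{i,q}\ge0$ satisfy $\|t_{\cdot,q}\|_2\ge\sigma$ for all $q$. Put $Z_q=\sum_it_{i,q}(\phi(g_{i,q})-\mathbb E\phi(g_{i,q}))$. Then $\mathbb E\max_qZ_q\ge\kappa\sigma\sqrt{\log p}$.*

*Proof.* We may assume $\sigma>0$. The variables $U_q=\sum_it_{i,q}g_{i,q}/\|t_{\cdot,q}\|_2$ are independent standard normals. Evaluating $Z_q$ at the index that maximizes $U_q$ gives

$$\mathbb E\max_qZ_q\ge\sum_q\mathbb E\big[Z_q\Phi(U_q)^{p-1}\big].$$

Since $\phi(z)=(z+|z|)/2$, we can write

$$\mathbb E[Z_q\mid U_q=u]=\tfrac12\|t_{\cdot,q}\|_2\,u+\psi_q(u),\qquad \mathbb E\psi_q(U_q)=0.$$

Up to an additive constant, $\psi_q$ is a nonnegative combination of functions $u\mapsto\mathbb E|au+\sqrt{1-a^2}\,g|$ with $a\in[0,1]$. It is even and convex, hence nondecreasing in $|u|$.

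The even part of $\Phi(u)^{p-1}$ is $\frac12[\Phi(|u|)^{p-1}+(1-\Phi(|u|))^{p-1}]$, which is also nondecreasing in $|u|$. Thus $\mathbb E[\psi_q(U_q)\Phi(U_q)^{p-1}]\ge0$.

Finally, $\mathbb E[U_q\Phi(U_q)^{p-1}]=\frac1p\mathbb E\max_{q'}U_{q'}$. The sum is therefore at least $\frac\sigma2\mathbb E\max_qU_q$. ∎

## Appendix B. Proof of Lemma 4.1

In this appendix, $\kappa,\kappa_1,\kappa_2$ depend only on $K$ and $\varepsilon$, and $C$ is chosen last. Let $\xi=2Kn/d$.

By (A1) we have $|\mathcal Q|\ge d/K$, so (A3) gives $C_p\le2K^2/d$. From (3),

$$m\eta_r\eta_eT^2=\frac{\tau^2l^2}{\alpha^2},\qquad m\eta_rC_nT\le\frac{\tau\sqrt{C_p}}\alpha,\qquad lC_n\le A\sqrt{C_p},\qquad\xi\le\frac{2K\alpha^2}{Cl^2\tau^2}.$$

For large $C$, it follows that

$$m\eta_r(C_n+\xi\eta_eT)\le\frac1T,\qquad3C_n+2\sqrt\xi\,\eta_eT\le\omega A\le\varepsilon A.\tag{4}$$

The quantities $\xi l/\pi_v$, $lC_n/A$ and $1/T\le C_n/A$ can also be made as small as we wish.

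**Step 1: the batches.** For $s\in S_v$, let $\mathcal E_s^\pm$ be the set of sequences in $\mathcal X_{\pm v}$ on which the initial router selects $\pm v$. Let $\hat P_t$ and $\hat E_t$ denote frequency and mean over batch $t$. We condition on the event that, for all $t<T$, all $v$, all $s\in S_v$ and all $q\in\mathcal Q$,

$$|\hat P_t(\mathcal X_v)-\pi_v|\le\frac{\varepsilon\pi_v}4,\quad\hat P_t(\mathcal E_s^+)\ge\frac{\pi_v}{2K},\quad\hat P_t(\mathcal E_s^-)\le\xi,\quad\hat P_t(q\in X)\le\xi.$$

These sets do not depend on the training history. By Chernoff's bound, each inequality fails with probability at most $2e^{-\kappa B/d}$. The event therefore has probability at least $1-d^{-3}$.

Fix $s\in S_v$ and drop the index $s$. Write

$$u_t(x)=\langle u^{(t)},x\rangle,\qquad h_t(x)=\sum_r\phi(\langle w_r^{(t)},x\rangle),\qquad H_t=\max_{x\ne v}h_t(x),$$

and $\bar h_t=\sum_xG_xh_t(x)$. The updates are

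$$\Delta w_r=\eta_e\hat E_t\Big[ya\sum_xG_x\mathbf 1\{\langle w_r,x\rangle\ge0\}\,x\Big],\qquad\Delta u=\eta_r\hat E_t\Big[ya\sum_xG_x\big(h_t(x)-\bar h_t\big)x\Big].$$

We prove the following statement by induction on $t\le T$.

> $(I_t)$ For every $q\in\mathcal Q$: if $u_0(v)>u_0(q)$ then $u_t(v)>u_t(q)$, and if $u_0(q)>u_0(-v)$ then $u_t(q)>u_t(-v)$.

Under $(I_t)$, the token $v$ is selected on all of $\mathcal E^+$, and $\hat E_tG_{-v}\le\xi$. Assume $(I_0),\dots,(I_t)$ with $t<T$. Step 2 concerns updates up to time $t$ and states up to time $t+1$.

**Step 2: a priori bounds.** In one step, $\langle w_r,q\rangle$ and $\langle w_r,-v\rangle$ increase by at most $\xi\eta_e$. If $o$ is a relevant token of the opposite class, then $\langle w_r,o\rangle$ moves by at most $\eta_e\le C_n$, and it moves towards zero whenever it is nonzero. Hence $|\langle w_r,o\rangle|\le C_n$ throughout, and

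$$H_j\le m(C_n+\xi\eta_ej),\qquad h_j(v)\le m(C_n+\eta_ej).\tag{5}$$

Let $\Lambda_j=\hat E_j[G_v(1-G_v)]\le\pi_v$. On $\mathcal X_v$ we have $h_j(v)-\bar h_j\ge(1-G_v)(h_j(v)-H_j)$. On other sequences $\bar h_j\in[0,H_j]$. Therefore

$$\begin{gathered}|\Delta u_j(q)|\le\eta_r\xi\max(h_j(v),H_j),\qquad|\Delta u_j(o)|\le\eta_rH_j,\\ \Delta u_j(v)\ge\eta_r\big[\Lambda_j(h_j(v)-H_j)-\xi H_j\big]\ge-\eta_rH_j.\end{gathered}\tag{6}$$

By (4) and (5), each score other than those of $\pm v$ moves by at most $1/T$ per step, and so stays in $[-K-1,K+1]$. Likewise, $u_j(v)$ loses at most $1$ over any time interval.

Whenever $v$ is selected,

$$G_v=\frac{e^{u_j(v)}}{e^{u_j(v)}+Z},\qquad(l-1)e^{-K-1}\le Z\le(l-1)e^{K+1},\tag{7}$$

so $G_v\ge e^{-2K-2}/l$. For $r\in R_s$, the coordinate $\langle w_r,v\rangle$ thus stays nonnegative. It grows by at least $\eta_e(\hat E_jG_v-\xi)\ge\kappa\eta_e\pi_v/l$ per step. Consequently, for some $\kappa_1\le1$,

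$$h_j(v)\ge\kappa_1m\eta_e\pi_vj/l.\tag{8}$$

**Step 3: closing the induction.** Let $U=K+2+\log(4l/\varepsilon)$, and let $t_1$ be the first time at which $u_j(v)\ge U$. If $t_1\le t+1$, then $u_{t+1}(v)\ge U-1>K+1$, and $(I_{t+1})$ follows.

Otherwise, for each $j\le t$, (7) gives $1-G_v\ge\kappa$. Hence $\Lambda_j\ge\kappa_2\pi_v/l\ge4\xi$. By (5), (6) and (8),

$$\Delta u_j(v)-\max_q|\Delta u_j(q)|\ \ge\ \eta_r\Lambda_j\Big(\tfrac34h_j(v)-\tfrac32H_j\Big)\ \ge\ m\eta_r\Lambda_j\Big(\frac{\kappa_1\eta_e\pi_vj}{2l}-2C_n\Big).\tag{9}$$

Put $t_0=8lC_n/(\kappa_1\eta_e\pi_v)\ge1$. For $j\ge t_0$, the right side of (9) is at least

$$\frac{\kappa_1\kappa_2}{4}\cdot\frac{m\eta_r\eta_e\pi_v^2\,j}{l^2}.\tag{10}$$

There are at most $2t_0$ earlier terms, and their sum is at least

$$-4t_0m\eta_r\pi_vC_n\ge-\frac{32C_p}{\kappa_1Cl}>-C_p.$$

So both $u(v)-u(q)$ and $u(v)+u(q)=u(q)-u(-v)$ have decreased by less than $C_p$ since time $0$. By (A3), this proves $(I_{t+1})$.

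**Step 4: specialization.** We claim that $t_1\le\varepsilon T/4$. Suppose not. We have $t_0/T\le8lC_n/(\kappa_1A)\le\varepsilon/16$. Summing (10) over $\varepsilon T/16\le j<\lfloor\varepsilon T/4\rfloor$ gives

$$u_{\lfloor\varepsilon T/4\rfloor}(v)\ge-K-1+\kappa\tau^2\ge U,$$

which is a contradiction.

From time $t_1$ on, $u_j(v)\ge U-1$. Thus $v$ has the highest score and $-v$ the lowest. Equation (7) gives $G_v\ge1-\varepsilon/4$ on $\mathcal X_v$, and $-v$ is never selected because $l<n$. This proves (i).

**Step 5: the neurons.** For $r\in R_s$, set $z_r=\langle w_r^{(T)},v\rangle$. Steps 1, 2 and 4 give

$$(1-\varepsilon/4)^3A_v\le z_r\le C_n+(1+\varepsilon/4)A_v,$$

so $|z_r-A_v|\le\varepsilon A_v$. For $r\notin R_s$, the coordinate along $v$ stays negative and has magnitude at most $C_n+\xi\eta_eT$.

For every $r$, the coordinate along the opposite class has magnitude at most $C_n$. The component orthogonal to $o_1,o_2$ starts with norm at most $C_n$. In each step it changes by at most

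$$\eta_e\Big(\sum_q(\hat E_jG_q)^2\Big)^{1/2}\le\eta_e\sqrt\xi.$$

Hence $\|e_r\|_2\le3C_n+2\sqrt\xi\,\eta_eT$, and (4) proves (ii). Part (iii) follows from (ii) and $\lambda>3$. ∎

## Appendix C. Proof of Theorem 4.2

**Step 1: the signal.** The function $\mathrm{Sig}_v$ is continuous and nonincreasing, and its integrands lie in $[1/2,1]$. Lemma 4.1(iii) gives $\theta_sA_v\ge A/2$ for $s\in S_v$. Hence

$$\mathrm{Sig}_v(c)\ge\tfrac12\mathrm{Sig}_v(0)\ge\frac{kmA}{4K^2}\quad\text{for all }v,\qquad\mathrm{Sig}_{o_i}(c)\le kmA.\tag{11}$$

**Step 2: separating signal from noise.** For $s\in S_v$ and $r\in R_s$, let

$$I_{s,r}=\phi\big(A_v+c\rho_{s,r}\langle g_{s,r},v\rangle\big)-\phi\big(c\rho_{s,r}\langle g_{s,r},v\rangle\big)\in[0,A_v].$$

The sum $I_v=\sum_{s\in S_v}\theta_s\sum_{r\in R_s}I_{s,r}$ does not depend on $X$. Writing $I_{s,r}$ as the integral of $\phi'$ shows that $\mathbb EI_v=\mathrm{Sig}_v(c)$.

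Fix $X\in\mathcal X_v$. By homogeneity of $\phi$, the difference $y_v\hat f(X)-cy_v(N(X)-\beta)$ equals

$$\sum_{s,x,r}\theta_sy_va_sG_{s,x}(X)\Big[\phi\big(\langle w_{s,r},x\rangle+c\rho_{s,r}\langle g_{s,r},x\rangle\big)-\phi\big(c\rho_{s,r}\langle g_{s,r},x\rangle\big)\Big].$$

By Lemma 4.1, a term with $s\in S_v$, $x=v$ and $r\in R_s$ is within $3\varepsilon\theta_sA_v$ of $\theta_sI_{s,r}$. In every other term with $G_{s,x}>0$ we have $|\langle w_{s,r},x\rangle|\le\varepsilon A$, because no expert selects the negative of its own token. These other terms total at most $\varepsilon kmA$ in absolute value.

Using (11), we obtain for every realization of the noise

$$\big|y_v\hat f(X)-cy_v(N(X)-\beta)-I_v\big|\le(6+4K^2)\varepsilon\,\mathrm{Sig}_v(c)\le\tfrac\delta2\mathrm{Sig}_v(c).\tag{12}$$

Let $Y_v=\min_{X\in\mathcal X_v}y_v\hat f(X)$. Taking the minimum over $X$ and then the expectation gives

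$$\big|\mathbb EY_v-\mathrm{Sig}_v(c)+c\Psi_v\big|\le\tfrac\delta2\mathrm{Sig}_v(c).\tag{13}$$

By Cauchy–Schwarz, each $\hat f(X)$ is a $cV$-Lipschitz function of $(g_{s,r})$. The same is therefore true of $Y_v$.

**Step 3: bounds on $\Psi_v$.** This step holds for arbitrary nonnegative gains. Let $V_\pm^2$ be the part of $V^2$ from experts with $a_s=\pm1$. We claim that

$$\kappa V_{-y_v}\sqrt{\log d}\ \le\ \Psi_v-y_v(\beta-b)\ \le\ 2V\sqrt{\nu\log d}.\tag{14}$$

The middle quantity is $\mathbb E\max_{X\in\mathcal X_v}y_v(b-N(X))$, so Lemma A.1 gives the upper bound.

For the lower bound, restrict the maximum to the sequences $X_q=(v,q,\dots,q)$ with $q\in\mathcal Q$. An expert with $a_s=-y_v$ selects at least one copy of $q$, and it scores both $v$ and $q$ in $[-K-1,K+1]$. Thus $G_{s,q}(X_q)\ge(1+e^{2K+2})^{-1}$.

Condition on the variables $\langle g_{s,r},q\rangle$ with $a_s=-y_v$ and $q\in\mathcal Q$. They are independent standard normals. All remaining terms of $y_v(b-N(X_q))$ are centered and independent of them, so Jensen's inequality lets us discard those terms. What is left has the form in Lemma A.2, with $\sigma=\kappa V_{-y_v}$ and $p=|\mathcal Q|\ge d/K$. This proves (14).

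Set $\Psi=\max(\Psi_{o_1},\Psi_{o_2})$. Taking the maximum, and separately the average, of (14) over $v=o_1,o_2$ gives

$$\Psi\ge|b-\beta|,\qquad\Psi\ge\kappa V\sqrt{\log d}.\tag{15}$$

**Step 4: proof of (iii).** By (11) we have $c^*\le kmA/\Psi$, so (15) gives the upper bound. The lower bound follows from (11) and the upper bound in (14).

In particular $0<c^*<\infty$. By continuity, $c^*\Psi_v\le\mathrm{Sig}_v(c^*)$ for all $v$, with equality for some $v$. For all $v$ and $c$ we also have

$$\frac{\mathrm{Sig}_v(c)}{c^*}\ge\frac\Psi{4K^2}\ge\kappa V\sqrt{\log d}.\tag{16}$$

**Step 5: proof of (i).** If $c\le(1-\delta)c^*$, then

$$c\Psi_v\le(1-\delta)\mathrm{Sig}_v(c^*)\le(1-\delta)\mathrm{Sig}_v(c).$$

By (13), $\mathbb EY_v\ge\frac\delta2\mathrm{Sig}_v(c)$. Gaussian concentration and (16) give

$$\mathbb P\Big[Y_v\le\tfrac\delta4\mathrm{Sig}_v(c)\Big]\le\exp\Big(-\frac{\delta^2\mathrm{Sig}_v(c)^2}{32c^2V^2}\Big)\le d^{-\kappa\delta^2(c^*/c)^2}.\tag{17}$$

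A union bound over the four relevant tokens proves (i).

**Step 6: proof of (ii).** Choose $v$ with $c^*\Psi_v=\mathrm{Sig}_v(c^*)$, and put $x=c/c^*\ge1+\delta$. By (13),

$$\mathbb EY_v\le(1+\tfrac\delta2-x)\,\mathrm{Sig}_v(c^*)\le-\tfrac\delta4x\,\mathrm{Sig}_v(c^*).$$

By (16), the right side is at most $-\kappa\delta cV\sqrt{\log d}$. Concentration gives $\mathbb P[Y_v\ge0]\le d^{-\kappa\delta^2}$.

For the last claim, let $Y_v'=\max_{X\in\mathcal X_v}y_v\hat f(X)$, which is also $cV$-Lipschitz. By Lemma A.1, the range of $N$ over all sequences has mean at most $4V\sqrt{\nu\log d}$. Thus (12) gives

$$\mathbb EY_v'\le-\tfrac\delta4x\,\mathrm{Sig}_v(c^*)+4cV\sqrt{\nu\log d}.$$

Under the additional hypothesis, (15) and (16) bound the last term by $\frac\delta8x\,\mathrm{Sig}_v(c^*)$. Concentration then shows that all of $\mathcal X_v$ is misclassified with the stated probability. This set has probability $\pi_v\ge\alpha/2$. ∎

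## Appendix D. Proofs of Theorems 4.3 and 4.4

We have $V^2=m\sum_{s\notin D}\theta_s^2\mu_s^2M_s^2$. Let $v(s)$ be the token with $s\in S_{v(s)}$. Over sets $D$ of size $\Gamma k$, the minimum of $\sum_{s\notin D}A_{v(s)}^2$ is $kA^2L_\Gamma^2$. By Lemma 4.1(iii), the top-$\Gamma$ placement attains it.

**Proof of Theorem 4.3(i).** In each of the stated deployments,

$$V\le2\sqrt{km}\,\mu LA,\qquad|b|\le\sqrt{km}\,V.\tag{18}$$

Substituting into Theorem 4.2(iii) gives $c^*\ge\kappa\min(1,F)/(\mu L)$ for $\beta=0$, and $c^*\ge\kappa F/(\mu L)$ for $\beta=b$. Apply Theorem 4.2(i) with $\delta=1/2$. The failure probability is at most $d^{-3}$ once $c/c^*$ is below a small constant. ∎

**Proof of Theorem 4.3(ii).** Take an orthonormal basis with $\|o_1\|_\infty=\|o_2\|_\infty=\mu_0\ge\omega/\varepsilon$, for example the standard basis. Sample uniformly from $\mathcal Q$. Let $|S_v|=k/4$ for all $v$. Choose the initial neurons so that $|R_s|=m$ when $a_s=1$, and $|R_s|=m/2$ when $a_s=-1$.

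Put $J=\min(k/4,\lfloor(n-1)/l\rfloor)=\Theta(\nu)$. Split $\mathcal Q$ into $J$ nearly equal blocks $\mathcal Q_j$, and split each $S_v$ into $J$ nearly equal groups. An expert in group $j$ of $S_v$ starts with the following scores, all distinct:

* $\pm6$ on $\pm v$;
* values in $[4,5]$ on $\mathcal Q_j$;
* values in $[-1,1]$ on all other tokens.

Assumptions (A1)–(A3) hold with $K=6$.

By Lemma 4.1, for $s\in S_v$ the norm $\|w_{s,r}\|_\infty$ lies in $(1\pm2\varepsilon)\mu_0A_v$ when $r\in R_s$, and is at most $\varepsilon\mu_0A_v$ otherwise. Hence $\mu=\Theta(\mu_0)$.

In each of the three deployments, the analog experts can be paired so that each pair has opposite signs and the same $A_v$. The two gains in a pair agree within a factor $(1+2\varepsilon)/(1-2\varepsilon)$, and the positive expert has twice as many indices in $R_s$. Therefore $b\ge\kappa km\mu LA$. The positive analog experts of group $j$ contribute at least $\kappa km(\mu LA)^2/J$ to $V^2$.

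For any $q_1\in\mathcal Q_1,\dots,q_J\in\mathcal Q_J$, form the sequence containing $o_2$ and $l$ copies of each $q_j$, padded with copies of $q_1$. The scores involved have moved by at most $1$, so a positive expert in group $j$ puts all its weight on $q_j$.

Discard the centered terms of the negative experts by Jensen's inequality, as in Appendix C. The maximum over $(q_1,\dots,q_J)$ then splits into a sum of $J$ maxima. Since $|\mathcal Q_j|\ge\sqrt d$, Lemma A.2 gives

$$\Psi_{o_2}\ge b-\beta+\kappa\mu LA\sqrt{kmJ\log d}.$$

The bound $c^*\le kmA/\Psi_{o_2}$ now matches part (i), both for $\beta=0$ and for $\beta=b$. ∎

**Proof of Theorem 4.4.** For (i), every such $D$ has $V\ge\frac12\sqrt{km}\,\mu_-L_\Gamma A$. Apply Theorem 4.2(iii).

For (ii), since $\phi$ is $1$-Lipschitz, every $X$ satisfies

$$|\hat f(X)-c(N(X)-\beta)|\le m\sum_s\theta_sM_s\le\sqrt{km}\,V/\mu_-.$$

By (15), some $v\in\{o_1,o_2\}$ therefore has

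$$\mathbb EY_v\le\sqrt{km}\,V/\mu_--\kappa cV\sqrt{\log d}.$$

Suppose $c$ exceeds a large constant times $\sqrt{km/\log d}/\mu_-=\sqrt\nu F/\mu_-$. Then $\mathbb EY_v\le-\frac\kappa2cV\sqrt{\log d}$, and concentration of the $cV$-Lipschitz variable $Y_v$ completes the proof. ∎

## Appendix E. Proof of Theorem 4.5

**The down-projection.** Because the output averages $d$ coordinates, noise in this matrix changes the coefficient of analog neuron $(s,r)$ from $a_s$ to $a_s+\zeta_{s,r}$. The $\zeta_{s,r}$ are independent centered Gaussians with standard deviation at most $c/\sqrt d$.

For a token $x$, the variable $\langle\hat w_{s,r}-w_{s,r},x\rangle$ is a centered Gaussian with standard deviation at most $c\rho_{s,r}$. Also $|\langle w_{s,r},x\rangle|\le\sqrt d\,\rho_{s,r}$ for $s\notin D$. By a union bound, with probability at least $1-d^{-3}$, all analog neurons and all tokens satisfy

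$$|\langle\hat w_{s,r},x\rangle|\le\rho_{s,r}\big(\sqrt d+4c\sqrt{\log(kmd)}\big)\le5\sqrt d\,\rho_{s,r}.$$

Condition on such up-projections. Apply Lemma A.1 to $Z_s(x)=\theta_s\sum_r\zeta_{s,r}\phi(\langle\hat w_{s,r},x\rangle)$, for which $\sigma\le5cV$. With probability at least $1-d^{-4}$, the down-projection noise changes every output by at most

$$25cV\sqrt{\nu\log d}.\tag{19}$$

**Proof of (i).** Convexity and subadditivity of $\phi$ give

$$0\le\mathbb E\phi(z+\sigma g)-\phi(z)\le\sigma/\sqrt{2\pi}.$$

The up-projection noise therefore shifts the mean of each output by at most $c\sum_{s,r}\rho_{s,r}\le c\sqrt{km}\,V$. By Lemma A.1, with probability at least $1-d^{-4}$, all outputs deviate from their means by at most $5cV\sqrt{\nu\log d}$. After adding (19), the total change is smaller than the margin. The failure probabilities sum to at most $d^{-2}$.

**Proof of (ii).** Under the conditions of Theorem 4.3(i), apply (11) and (17) with $\delta=1/2$. With probability at least $1-d^{-3}$, the margin before down-projection noise is at least $kmA/(32K^2)$. By (18) and $c\le\kappa F/(\mu L)$, the quantity (19) is at most $50\kappa\,kmA$. This is below the margin when $\kappa$ is small enough. ∎
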